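# Credal classification without knowing the tree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree-based credal classifiers are cautious about probabilities, but they trust a single dependency graph estimated from the data. This paper shows that the graph is not needed. If the attributes follow an unknown tree, or any unknown graph of bounded treewidth, the log-probability of an instance is determined by a symmetric linear system built from the frequencies of small parts of that instance. When these frequencies are known up to intervals, two linear programs enclose the log-probability over all graphs and all sample spaces at once. The worst-case width is within a constant factor of what is unavoidable when the graph is given. We obtain a polynomial-time credal classifier that retains the optimal class of any given instance with prescribed probability, also under non-ignorable missing data. With $n$ attributes and $N$ complete records, its caution on instances without rare parts has order $n\sqrt{\log n/N}$ in log-odds, and we prove this order optimal. Finally, bounded treewidth is exactly the condition under which a family of undirected graphs allows such classification from polynomially many records.

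**Keywords:** Credal classification, prior ignorance, tree-augmented naive Bayes classifier, probability intervals, structure learning, treewidth, missing data, minimax lower bounds.

## 1. Introduction

A classifier predicts the class $C$ of an object from its attributes $A_1,\dots,A_n$. A *credal classifier* may return several classes when the data do not justify a choice. It should be reliable, in that it does not discard the best class, and it should be no more cautious than reliability requires.

Zaffalon and Fagiuoli [21] built such a classifier from the tree-augmented naive Bayes model (TAN, [11]). They learn a tree by the procedure of Chow and Liu [7] and attach to it the intervals of Walley's imprecise Dirichlet model (IDM, [20]). These intervals do not depend on how the sample spaces are defined. The tree does depend on that definition, and it is treated as certain. Their paper leaves open how to extend imprecision to the structure and to non-ignorable missing data, and whether the observed excess of caution can be removed. It also doubts that one can go efficiently beyond trees.

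We address these questions by dispensing with structure learning. The results are as follows.

- The log-probability of an instance is a quadratic form in the log-probabilities of its small parts, and the formula does not mention the graph (Theorem 1). For trees, parts of four attributes suffice and parts of three do not.
- If these log-probabilities are known within $\pm\eta$, linear programming encloses that of the instance in an interval of width $O(n\eta)$ (Theorem 2). This order is unavoidable even for a known graph.
- The resulting classifier is reliable (Theorem 3), and its caution has the optimal order (Theorem 4).
- The construction covers every family of graphs of bounded treewidth. For any other family the task needs superpolynomially many records, even if the graph is given (Theorem 5).

Within credal classification, Corani and de Campos [9] refined the prior and treated missing data conservatively, still on one learned tree. Zaffalon and Hutter [22] identified edges of the Chow–Liu tree that are robust under the IDM.

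In learning theory, trees [2] and graphs of bounded treewidth [14, 6] are known to be learnable in polynomial time, although maximizing the likelihood is NP-hard beyond trees [18]. Those guarantees bound an average error, which says nothing about a given instance, and their sample sizes grow with the number of states. Bresler and Karzand [5] and Boix-Adserà et al. [4] showed, for binary trees without external field, that small marginals can be predicted without recovering the correct tree. Abbeel et al. [1] learn factor graphs of bounded degree from local probabilities at a reference assignment.

The closest result is the ordering lemma of Daskalakis and Pan [10]: any two tree distributions have a common factorization with at most five conditioning variables per factor. It implies that two trees which nearly agree on the small parts of an instance nearly agree on the instance. It does not give a way to compute the common value. The difficulty is that, with unrestricted sample spaces, the mutual informations on which structure learning relies cannot be estimated from a sample of any fixed size.

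## 2. Methods

### 2.1. Graphs and independence

Let $V=\{1,\dots,n\}$. The class takes values in a finite set $\mathcal C$. Each attribute has a finite or countable sample space, which the classifier need not know. For an instance $\boldsymbol a$ and $S\subseteq V$, let $a_S$ be the event that $A_i=a_i$ for all $i\in S$.

A distribution of the attributes is *Markov* for an undirected graph $G$ on $V$ if the following holds. Whenever $V$ is partitioned into $X,Z,X'$ with no edge between $X$ and $X'$, the vectors $A_X$ and $A_{X'}$ are independent given $A_Z$.

A *tree decomposition* of $G$ is a tree whose nodes carry subsets of $V$, called *bags*. Every edge lies in a bag, and the bags containing a given vertex form a nonempty subtree. The *treewidth* is at most $k$ if the bags can be chosen of size at most $k+1$. After merging adjacent bags that are nested, there are at most $n$ bags, and adjacent bags share at most $k$ vertices.

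A joint distribution $P$ has *width at most $k$* if each $P(\cdot\,|c)$ is Markov for some graph of treewidth at most $k$. The graph may depend on $c$. TANs have width at most one, and polytrees with at most $k$ parents per node have width at most $k$. Throughout, $k\ge1$ is fixed and degrees are unrestricted.

### 2.2. Log-probabilities of parts

Fix a class $c$ and an instance $\boldsymbol a$, and define

$$F(S)=\log P(c,a_S),\qquad F(u|W)=F(W\cup\{u\})-F(W).$$

Note that $F(u|W)=0$ for $u\in W$. To classify $\boldsymbol a$ we need $F(V)$. The full instance will typically never occur in the data, so only the values of $F$ on small sets can be estimated by counting.

### 2.3. Reliable credal classification

The learning set consists of $N$ independent records from $P$. Entries may then be erased by an arbitrary mechanism, which can depend on the whole complete sample.

A class is *optimal* for $\boldsymbol a$ if it maximizes $P(c,\boldsymbol a)$. A credal classifier is *$\delta$-reliable* on a set of models if, for every $P$ in the set and every $\boldsymbol a$ with $P(\boldsymbol a)>0$, its output contains all optimal classes with probability at least $1-\delta$. The probability refers to the learning set, so this is a frequentist requirement. *Caution* is measured by how large the log-odds against a class must be before that class is discarded.

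## 3. The structure-free classifier

Set

$$b=\begin{cases}2&k=1\\3k&k\ge2,\end{cases}\qquad r=3b+1. \tag{1}$$

The classifier uses parts of at most $r$ attributes. For trees, $r=7$.

### 3.1. Learning

For $|S|\le r$, let $\underline\#(S)$ count the records in which the event $(c,a_S)$ is observed. Let $\overline\#(S)$ count those whose observed entries do not contradict it, as in [15]. Define

$$l_S=\Big(\sqrt{\underline\#(S)/N}-\gamma\Big)_+^2,\qquad u_S=\Big(\sqrt{\overline\#(S)/N}+\gamma\Big)^2,\qquad \gamma^2=\frac1N\log\frac{2|\mathcal C|(n+1)^r}{\delta}. \tag{2}$$

Like IDM intervals, these depend only on which entries agree with $(c,\boldsymbol a)$. If all $l_S$ are positive, put

$$\hat F(S)=\tfrac12\log(l_Su_S),\qquad \eta=\max_{|S|\le r}\tfrac12\log(u_S/l_S).$$

Every distribution that satisfies the intervals then satisfies

$$|\hat F(S)-F(S)|\le\eta\quad\text{for all }|S|\le r. \tag{3}$$

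The next subsection uses only (3). It therefore applies equally to IDM intervals or to intervals given by an expert.

### 3.2. Classification

We begin with exact probabilities. A *family* is a pair $\rho=(u,U)$ with $u\in V$ and $U\subseteq V$, to be thought of as an attribute with candidate parents. For families $\rho=(u,U)$ and $\sigma=(v,U')$, let $W=U\cup U'$ and define

$$f_\rho=F(u|U),\qquad K_{\rho\sigma}=F(u|W)-F(u|W\cup\{v\}). \tag{4}$$

Expanding gives $K_{\rho\sigma}=F(W\cup\{u\})+F(W\cup\{v\})-F(W\cup\{u,v\})-F(W)$, so $K$ is symmetric.

THEOREM 1. *Let $P$ have width at most $k$, with $P(c,a_S)>0$ for $|S|\le2k+2$. Index $f$ and $K$ by all families with $|U|\le k$. Then $Kz=f$ has a solution, and every solution satisfies*

$$\log P(c,\boldsymbol a)=\log P(c)+f^{\top}z .$$

*Equivalently, $\log P(\boldsymbol a|c)=f^\top K^{+}f$, where $K^+$ is the pseudoinverse.*

The unknown graph supplies one solution, and symmetry forces all solutions to give the same value. A solution need not describe any graph.

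With intervals, solving the system directly could accumulate errors from $n^2$ entries of $K$ or more. To reduce this to order $n$, we require $z$ to resemble a balanced decomposition.

Let $H=\lceil(k+1)(2\log_2n+1)\rceil$ and $B=10(k+1)^2n$. From now on an index is a triple $\rho=(u_\rho,U_\rho,h_\rho)$, consisting of a family with $|U_\rho|\le b$ and a *level* $h_\rho\in\{1,\dots,H\}$. Compute $\hat f$ and $\hat K$ by (4) from $\hat F$, ignoring levels. Obtain the symmetric matrix $\tilde K$ from $\hat K$ by setting to zero the entries of absolute value at most $4\eta$.

A vertex $w$ is *relevant* to $\rho=(u,U,h)$ if $w=u$, or if

$$|\hat F(u|W\cup\{w\})-\hat F(u|W)|>4\eta\quad\text{for some }W\supseteq U\text{ with }|W|\le r-2.$$

Let $R(\rho)$ be the set of relevant vertices, and let $\lambda=(8b+10)\eta$. Define the polytope $\mathcal Z$ of vectors $z\ge0$ by

$$\sum_\rho h_\rho z_\rho\le B, \tag{5}$$

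$$\sum_{\rho:\ h_\rho=h,\ w\in R(\rho)}z_\rho\le1\qquad\text{for all }w\in V\text{ and }h\le H, \tag{6}$$

$$\big|(\tilde Kz)_\rho-\hat f_\rho\big|\le\lambda\Big(h_\rho+\sum_{\sigma:\ u_\sigma\in R(\rho),\ h_\sigma>h_\rho}z_\sigma\Big)\qquad\text{for all }\rho. \tag{7}$$

The bounds for class $c$ are

$$\underline L_c=\hat F(\emptyset)+\min_{z\in\mathcal Z}\hat f^\top z-(2n+1)\eta,\qquad \overline L_c=\hat F(\emptyset)+\max_{z\in\mathcal Z}\hat f^\top z+(2n+1)\eta. \tag{8}$$

THEOREM 2. *Let $P$ be any distribution of width at most $k$, on any sample spaces, that satisfies (3). Then $\mathcal Z$ is nonempty,*

$$\underline L_c\le\log P(c,\boldsymbol a)\le\overline L_c,\qquad\text{and}\qquad \overline L_c-\underline L_c\le\kappa\,n\eta,$$

*where $\kappa=40(8b+10)(k+1)^2+6$ depends only on $k$.*

Thus (8) encloses the lower and upper log-probabilities of $(c,\boldsymbol a)$ over all compatible models, on all graphs of treewidth at most $k$.

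Knowing the graph would not improve the order $n\eta$. Take independent fair bits and multiply each $P(a_i|c)$ by $e^{\pm\eta/r}$, with $\eta\le1$. This respects (3) and moves $F(V)$ by $\pm n\eta/r$.

Appendix A proves both theorems. Figure 1 gives the complete procedure.

> 1. For each class $c$, compute the intervals (2).
> 2. If some $l_S$ is zero or $\mathcal Z$ is empty, set $[\underline L_c,\overline L_c]=[-\infty,0]$. Otherwise compute (8).
> 3. Discard each class $c'$ such that $\overline L_{c'}<\underline L_c$ for some $c$.
> 4. Output the remaining classes.

*Figure 1.* Classification of an instance $\boldsymbol a$.

An incomplete instance is handled by restricting $V$ to its observed attributes. Their distribution is Markov for the graph that joins two of them whenever $G$ has a path between them with no observed inner vertex. The procedure applies if this graph has treewidth at most $k$. For a tree, it is enough that each connected group of unobserved attributes has at most $k+1$ observed neighbors.

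### 3.3. Classification complexity

For each class, the counts take time $O(Nn^r)$, and the sets $R(\rho)$ take $O(n^r)$ further operations. The two linear programs have $O(n^{b+1}\log n)$ variables and constraints. Their coefficients can be made rational by rounding $\log l_S$ and $\log u_S$ outwards. The procedure is therefore polynomial for fixed $k$, and the number of states does not enter its complexity.

## 4. Analysis of caution

### 4.1. Results

THEOREM 3. *The classifier of Figure 1 is $\delta$-reliable on all distributions of width at most $k$, whatever the sample spaces and the mechanism of missingness.*

*Suppose also that $P(c,a_S)\ge p$ for all $c$ and all $|S|\le r$, that each variable is missing in at most $\varepsilon N$ records, and that*

$$\xi=\frac{\gamma}{\sqrt p}+\frac{(r+1)\varepsilon}{p}\le\frac14 .$$

*Then, with probability at least $1-\delta$, the classifier discards every class $c'$ with*

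$$\max_c\ \log\frac{P(c|\boldsymbol a)}{P(c'|\boldsymbol a)}>10\kappa n\xi .$$

For fixed $k$, $p$, $\delta$ and $|\mathcal C|$, the caution is thus $O\big(n\sqrt{\log n/N}+n\varepsilon\big)$. The classifier does not need to know $p$ or $\varepsilon$. The condition on $p$ concerns only the instance at hand, and all other states may be arbitrarily rare.

The next theorem holds for every classifier, regardless of its running time. It uses complete data and two equally probable classes.

THEOREM 4. *There are absolute constants $\alpha>0$ and $n_0$ such that the following holds for $n\ge n_0$ and $N\ge\log n$.*

*(a) Let a classifier be $\delta$-reliable on TANs with finite sample spaces. There are a TAN and an instance, with $P(c,a_S)\ge4^{-|S|}/2$ for all $c$ and $S$ and with log-odds at least $\alpha n\sqrt{\log n/N}$, for which it outputs both classes with probability at least $0.9-2\delta$.*

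*(b) Let a classifier be $\delta$-reliable on binary TANs. Let the data follow a binary naive Bayes model whose attributes are fair bits in one class. At every instance whose absolute log-odds are at most $\alpha n/\sqrt N$, it outputs both classes with probability at least $0.9-2\delta$.*

Theorems 3 and 4(a) identify the optimal order of caution as $n\sqrt{\log n/N}$. The order is the same for trees and for every larger fixed treewidth.

It remains to determine how far beyond trees one can go. Call a family $\mathcal G$ of undirected graphs *manageable* if there are a classifier and a polynomial $Q$ with the following properties, on all models whose class-conditional distributions are Markov for graphs in $\mathcal G$.

- The classifier is $0.1$-reliable.
- Suppose that $P(c,a_S)\ge q^{|S|+1}$ for all $c$ and $S$, and that there are at least $Q(n,1/q)$ complete records. Then, with probability at least $0.9$, it discards all classes that are at most half as probable as an optimal one.

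THEOREM 5. *A family of graphs is manageable if and only if its treewidth is bounded. In the bounded case the classifier runs in polynomial time and is not told the graph. Conversely, for every graph on $n$ vertices of treewidth $w$ and every $q\le1/(8n)$, the task needs at least $0.8\,(2qn)^{-(w+1)}$ records, even if the graph and the sample spaces are given.*

The proofs are in Appendices B, C and D.

### 4.2. Discussion

In [21, Sect. 4.3], high indeterminacy is observed on a data set where naive Bayes performs well, and the removal of weak arcs is proposed as a remedy. Theorem 4(b) limits what such a remedy can achieve. Even when the attributes are exactly independent given the class, a reliable classifier needs order $n^2$ records to decide an instance with bounded log-odds. Many arcs, each too weak to be detected, can together reverse the decision. A pruning rule that restores determinacy earlier gives up reliability in the sense of Section 2.3.

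The term $n\varepsilon$ is also unavoidable. Consider independent bits that agree with $\boldsymbol a$ with probability $(1+\varepsilon)/2$, or with probability $(1-\varepsilon)/2$. Hiding a mass $\varepsilon$ of the likelier value of each bit produces the same law of the observed data in both cases. Yet the two log-probabilities of $\boldsymbol a$ differ by at least $2n\varepsilon$.

There is no conflict with the hardness of inference in credal networks [13]. Those results concern exact bounds with unobserved variables, whereas (8) is an outer approximation with a guarantee on its width.

The results have limits. The constant $\kappa$ and the exponent $r$ are large, and we report no experiments. We do not claim that the dependence on $p$ is optimal, although Appendix D shows that parts of at least four attributes are needed. Theorem 4(a) uses large sample spaces, and for binary trees a factor $\sqrt{\log n}$ separates our bounds.

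## 5. Conclusions

Prior ignorance about a tree-based model concerns its probabilities, its graph and its sample spaces. We have shown that all three can be handled together, in polynomial time and with caution of optimal order. The probability of an instance can be enclosed without ever choosing a graph, and treewidth marks the exact range of undirected independence assumptions for which this is feasible.

Two questions seem worth pursuing. One is to make the procedure practical, for instance by generating its constraints on demand. The other concerns unknown directed graphs with few parents per node but unbounded treewidth, which Theorem 5 does not cover.

## Appendix

### A. Correctness proof

An *elimination forest* of $G$ is a rooted forest on $V$ such that every edge of $G$ joins a vertex to one of its ancestors. Let $D_v$ consist of $v$ and its descendants. Let $\Pi_v$ be the set of vertices outside $D_v$ that are adjacent in $G$ to $D_v$. All members of $\Pi_v$ are strict ancestors of $v$.

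We need a version of the standard balancing of tree decompositions (cf. [3]) that also bounds the sum of the heights.

PROPOSITION 1. *Let $G$ have treewidth at most $k$.*

*(i) $G$ has an elimination forest with $|\Pi_v|\le k$ for all $v$.*

*(ii) $G$ has an elimination forest with $|\Pi_v|\le b$ for all $v$, together with levels $h_v\in\{1,\dots,H\}$ that strictly decrease from parent to child and satisfy $\sum_vh_v\le B$.*

*Proof.* We first split recursively an arbitrary tree with at most $n$ nodes. A *piece* is a subtree $Y$ with at most two edges leaving it, and the first piece is the whole tree. Take a centroid of $Y$, i.e. a node whose removal leaves components of size at most $|Y|/2$.

If at most one edge leaves $Y$, the *pivot* is the centroid. If two edges leave, from nodes $y_1,y_2\in Y$, the pivot is the node closest to the centroid on the path from $y_1$ to $y_2$. The components left by removing the pivot are the children of $Y$. Each has one edge to the pivot and at most one old leaving edge, so it is a piece.

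A child that does not contain the centroid has size at most $|Y|/2$. A child that contains it contains neither $y_1$ nor $y_2$, so it is next split at its own centroid. Hence all grandchildren have size at most $|Y|/2$.

Give leaves of the recursion height one. By induction, a piece of height $h$ has at least $2^{\lfloor h/2\rfloor}$ nodes. Pieces of equal height are disjoint. So the heights are at most $2\log_2n+1$, and their sum is at most $n\sum_{h\ge1}h2^{-\lfloor h/2\rfloor}=10n$.

For $k=1$, extend $G$ to a tree and split it. The pivots form an elimination forest whose sets $D_v$ are the pieces. This proves (ii) with $b=2$.

For general $k$, split a tree decomposition as in Section 2.1. Let $V_Y$ be the set of vertices that lie in the bag of the pivot of $Y$ and in no bag outside $Y$. These sets partition $V$, because the bags containing a vertex stay in one piece until one of them is a pivot.

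Arrange each $V_Y$ in a chain. Hang it below the last vertex of the nearest nonempty chain of an enclosing piece, if there is one. Adjacent vertices of $G$ share a bag, so their pieces are nested, and we obtain an elimination forest.

For $v\in V_Y$, the set $D_v$ consists of the vertices that occur only in bags of $Y$, except the predecessors of $v$ in $V_Y$. A member of $\Pi_v$ occurs in a bag of $Y$. It is therefore one of those at most $k$ predecessors, or it is shared by the two bags of an edge leaving $Y$. Thus $|\Pi_v|\le3k$.

If $Y$ has height $h$, give the vertices of $V_Y$ the levels $(k+1)h,\ (k+1)h-1,\dots$ in order. They all exceed $(k+1)(h-1)$, and the sum of all levels is at most $10(k+1)^2n$. This proves (ii).

For (i), start with any pivot, and afterwards take as pivot the inner end of the unique leaving edge. Then $\Pi_v$ lies in the bag of the pivot and excludes $v$. ∎

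Fix an elimination forest of a graph for which $P(\cdot\,|c)$ is Markov, and assume $P(c,a_{\Pi_v\cup\{v\}})>0$ for every $v$. Given $c$ and $A_{\Pi_v}$, the attributes in $D_v$ are independent of all others. Listing ancestors before descendants gives $P(c,\boldsymbol a)=P(c)\prod_vP(a_v|c,a_{\Pi_v})>0$. So $F$ is finite on all subsets, and

$$F(V)=F(\emptyset)+\sum_vF(v|\Pi_v). \tag{9}$$

The same independence gives

$$F(u|W)=F\big(u\,|\,\Pi_v\cup(W\cap D_v)\big)\qquad\text{for }u\in D_v,\ W\supseteq\Pi_v. \tag{10}$$

Write $\sigma_v=(v,\Pi_v)$.

PROPOSITION 2. *Let $\rho=(u,U)$ be any family, and let $v_1,\dots,v_d=u$ be the path from a root to $u$. Put $g_j=F(u\,|\,U\cup\{v_1,\dots,v_{j-1}\})$ for $1\le j\le d+1$. Then $K_{\rho\sigma_{v_j}}=g_j-g_{j+1}$, and $K_{\rho\sigma_v}=0$ for $v$ off the path. Consequently $\sum_vK_{\rho\sigma_v}=f_\rho$.*

*Proof.* The vertices $v_1,\dots,v_{j-1}$ include $\Pi_{v_j}$ and lie outside $D_{v_j}$. By (10),

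$$g_j=F(u\,|\,U\cup\Pi_{v_j}),\qquad g_{j+1}=F(u\,|\,U\cup\Pi_{v_j}\cup\{v_j\}).$$

This gives the first claim. If $v$ is off the path, then $u\notin D_v$. With $W=U\cup\Pi_v$, symmetry and (10) give $K_{\rho\sigma_v}=F(v|W)-F(v|W\cup\{u\})=0$. Finally, the sum telescopes, with $g_1=f_\rho$ and $g_{d+1}=0$. ∎

*Proof of Theorem 1.* Use Proposition 1(i), and let $z^*$ be the indicator vector of the families $\sigma_v$. Proposition 2 says that $Kz^*=f$. If also $Kz=f$, then

$$f^\top z=(z^*)^\top Kz=(z^*)^\top f=F(V)-F(\emptyset)$$

by symmetry and (9). ∎

The last step is the argument by which the weightings and coweightings of a matrix have the same total [12].

Now assume (3) and use the forest of Proposition 1(ii). Let $z^*$ be the indicator vector of the $n$ indices $(v,\Pi_v,h_v)$, again denoted by $\sigma_v$.

PROPOSITION 3. *The vector $z^*$ belongs to $\mathcal Z$.*

*Proof.* By (3), the entries of $\hat f$ have error at most $2\eta$, those of $\hat K$ at most $4\eta$, and those of $\tilde K$ at most $8\eta$. Also, $\tilde K$ vanishes wherever $K$ does.

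Constraint (5) is part of Proposition 1. If $w\notin D_v$, then (10) gives $F(v|W\cup\{w\})=F(v|W)$ for every $W\supseteq\Pi_v$. The estimated difference is then at most $4\eta$, so $R(\sigma_v)\subseteq D_v$. The vertices $v$ with $w\in D_v$ lie on one path from a root and have distinct levels. This proves (6).

For (7), fix $\rho=(u,U,h)$ and use the notation of Proposition 2. Call step $j$ *relevant* if $v_j\in R(\rho)$, and let $t$ be the number of relevant steps. The last step is relevant, so $t\ge1$. The other steps form at most $t$ maximal runs, each followed by a relevant step.

The entry $\tilde K_{\rho\sigma_v}$ is zero for $v$ off the path. It is also zero at a step that is not relevant, by the definition of $R(\rho)$, since $|U\cup\Pi_v|\le2b\le r-2$.

Consider a run $i,\dots,j-1$ of steps that are not relevant. The true entries of the run sum to $g_i-g_j$. Let $Z=\Pi_{v_j}\cap\{v_i,\dots,v_{j-1}\}$. Applying (10) first at $v_j$ and then at $v_i$ gives

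$$g_j=F(u\,|\,U\cup\{v_1,\dots,v_{i-1}\}\cup Z)=F(u\,|\,U\cup\Pi_{v_i}\cup Z),$$

while $g_i=F(u\,|\,U\cup\Pi_{v_i})$.

Add the at most $b$ vertices of $Z$ one at a time. Before each addition, the conditioning set contains $U$ and has size at most $3b-1=r-2$. The added vertex is not relevant, so the estimated value changes by at most $4\eta$ and the true value by at most $8\eta$. Hence $|g_i-g_j|\le8b\eta$, however long the run is.

Adding the errors of the relevant steps, of the runs and of $\hat f_\rho$, we obtain

$$|(\tilde Kz^*)_\rho-\hat f_\rho|\le8t\eta+8bt\eta+2\eta\le\lambda t .$$

At most $h$ vertices of the path have level at most $h$. Every other relevant step contributes one to the sum on the right of (7). So $t$ is at most the bracket in (7). ∎

PROPOSITION 4. *Any $z,z'\in\mathcal Z$ satisfy $|\hat f^\top z-\hat f^\top z'|\le4\lambda B$.*

*Proof.* Multiply (7), written for $z'$, by $z_\rho$ and sum over $\rho$:

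$$|z^\top\tilde Kz'-\hat f^\top z|\le\lambda\sum_\rho h_\rho z_\rho+\lambda\sum_\sigma z'_\sigma\sum_{h<h_\sigma}\ \sum_{\rho:\ h_\rho=h,\ u_\sigma\in R(\rho)}z_\rho .$$

The innermost sum is at most one by (6). The right side is therefore at most $2\lambda B$ by (5). Exchange $z$ and $z'$, and use the symmetry of $\tilde K$. ∎

*Proof of Theorem 2.* By (9) and (3), $\hat F(\emptyset)+\hat f^\top z^*$ is within $(2n+1)\eta$ of $F(V)$. Proposition 3 then gives the enclosure. By Proposition 4, its width is at most $4\lambda B+(4n+2)\eta\le\kappa n\eta$. ∎

### B. Reliability

*Proof of Theorem 3.* Let $p_S=P(c,a_S)$, and let $\hat p_S$ be its relative frequency in the complete sample. The Kullback–Leibler divergence between Bernoulli laws with means $x$ and $y$ is at least $(\sqrt x-\sqrt y)^2$. Chernoff's bound therefore gives

$$\Pr\big(|\sqrt{\hat p_S}-\sqrt{p_S}|>\gamma\big)\le2e^{-N\gamma^2}.$$

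There are at most $|\mathcal C|(n+1)^r$ pairs $(c,S)$. So with probability at least $1-\delta$, none of these deviations occurs. Assume this event.

Since $\underline\#(S)\le N\hat p_S\le\overline\#(S)$, we have $p_S\in[l_S,u_S]$. Each $[\underline L_c,\overline L_c]$ contains $\log P(c,\boldsymbol a)$, either trivially or by Theorem 2. No optimal class is discarded.

Under the further assumptions, $\sqrt{\hat p_S}\ge\sqrt p/2$. Both counts, divided by $N$, are within $(r+1)\varepsilon$ of $\hat p_S$, so their square roots are within $2(r+1)\varepsilon/\sqrt p$ of $\sqrt{\hat p_S}$. Hence $\sqrt{l_S}$ and $\sqrt{u_S}$ are within $2\xi\sqrt p\le2\xi\sqrt{p_S}$ of $\sqrt{p_S}$, and

$$\eta\le\log\frac{1+2\xi}{1-2\xi}\le5\xi .$$

Every enclosure has width at most $5\kappa n\xi$, which proves the second claim. ∎

### C. Lower bounds for trees

We use the method of two mixtures and standard inequalities between distances [19, Chap. 2]. Part (b) is analogous to known bounds for the sum of a sparse vector [8]. Part (a) also hides some dependence among the states that differ from the instance. We write TV for total variation distance.

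*Proof of Theorem 4.* Take disjoint sets $I,J,L\subseteq V$ with $|J|=|L|=m=\lfloor n/3\rfloor$ and $|I|=m'=\lfloor m/10\rfloor$. Let $y_v=1$ if $A_v=a_v$, and $y_v=-1$ otherwise. For each $i\in I$, independently draw a uniform pair $(j_i,l_i)\in J\times L$. These pairs are parameters, shared by all records.

For $|\mu|\le1/4$, we define two laws $P^+$ and $P^0$ of the attributes. In both, the signs outside $I$ are independent and fair. Given those signs, the signs in $I$ are independent, with probabilities

$$P^+:\ \tfrac12(1+\mu y_iy_{l_i}),\qquad\quad P^0:\ \tfrac12\big(1+\mu y_iy_{l_i}(1-y_{j_i})\big).$$

Both laws give $a_S$ probability at least $4^{-|S|}$, and

$$P^+(\boldsymbol a)=2^{-n}(1+\mu)^{m'},\qquad P^0(\boldsymbol a)=2^{-n}. \tag{11}$$

*The two laws as forests.* Attributes outside $J$ are binary. Each $j\in J$ has $M$ states besides $a_j$, where $M$ is a large multiple of $2^n$.

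Under $P^+$, when $y_j=-1$ the attribute $A_j$ is uniform on these $M$ states. This law is Markov for the forest with edges $\{i,l_i\}$.

For $P^0$, let $L_j=\{l_i:j_i=j\}$. As a further parameter, take a uniformly random partition of the $M$ states into equal groups indexed by $\{-1,1\}^{L_j}$, independently for each $j$. When $y_j=-1$, let $A_j$ be uniform in the group indexed by $y_{L_j}$.

The conditional law of $y_i$ then depends only on $A_{j_i}$. The conditional mass of $A_j$ is a function of $A_j$ times a product of indicators, one for each $l\in L_j$, each involving only $A_j$ and $y_l$. Thus $P^0$ factorizes over the edges $\{i,j_i\}$ and $\{j_i,l_i\}$. By counting cycles of length $2s$, these edges fail to form a forest with probability at most

$$\sum_{s\ge1}m^{2s}(m'/m^2)^{2s}\le1/99.$$

*Only the signs are informative.* Draw the parameters and then $N$ records. Given the signs, the probability that some attribute in $J$ repeats one of its $M$ extra states is at most $nN^22^n/M$. Given no repetition, symmetry makes those states uniform sequences of distinct values, under either mixture. So the TV between the two mixtures exceeds that between their sign arrays by at most $2nN^22^n/M$. We make this negligible by choosing $M$ large.

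*Distance between the sign arrays.* Write $y_v^t$ for the sign of attribute $v$ in record $t$. Given the columns outside $I$, the columns in $I$ are independent. Each has, with respect to a uniform column $y$, the density

$$\Lambda^+=\frac1m\sum_{l\in L}\phi_l\qquad\text{or}\qquad\Lambda^0=\frac1{m^2}\sum_{j\in J,\,l\in L}\phi_{jl},$$

where

$$\phi_l=\prod_{t=1}^N(1+\mu y^ty_l^t),\qquad\phi_{jl}=\prod_{t=1}^N\big(1+\mu y^ty^t_l(1-y^t_j)\big).$$

Let $E$ denote expectation over independent uniform columns. The variables $\phi_l-1$ are orthogonal. Each $\phi_{jl}-\phi_l$ has mean zero over column $j$ alone, and also over column $l$ alone, so these differences are orthogonal too. Therefore

$$E(\Lambda^+-1)^2\le\frac{e^{\mu^2N}-1}{m},\qquad E(\Lambda^0-\Lambda^+)^2\le\frac{e^{2\mu^2N}}{m^2}. \tag{12}$$

*Part (a).* Take $\mu=\frac14\sqrt{\log m/N}$. By Chebyshev's inequality, $\Lambda^+<1/2$ with probability at most $4m^{-15/16}$. On that event, bound $(\sqrt{\Lambda^0}-\sqrt{\Lambda^+})^2$ by $|\Lambda^0-\Lambda^+|$ and apply Cauchy–Schwarz. Elsewhere, bound it by $2(\Lambda^0-\Lambda^+)^2$. This gives

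$$E\big(\sqrt{\Lambda^0}-\sqrt{\Lambda^+}\big)^2\le2m^{-45/32}+2m^{-15/8}=o(1/m).$$

Squared Hellinger distance is subadditive over the $m'$ conditionally independent columns. So the TV between the sign arrays tends to zero, uniformly in $N$. Now condition the mixture of the laws $P^0$ on its graph being a forest. For large $n$, the two mixtures of samples remain within TV $0.1$.

Let class 1 have law $P^+$ or $P^0$. In class 2 let the attributes be independent, agreeing with $\boldsymbol a$ with probability $\sqrt{1+\mu}/2$ in $I$ and $1/2$ elsewhere. These models are TANs. A labelled sample can be simulated from $N$ draws of class 1, so the TV bound persists.

By (11), the log-odds of class 1 are $\Delta=\frac{m'}2\log(1+\mu)$ under $P^+$ and $-\Delta$ under $P^0$. We have $\Delta\ge\alpha n\sqrt{\log n/N}$ for a suitable $\alpha$.

Under the mixture of the laws $P^+$, a reliable classifier retains class 1 with probability at least $1-\delta$. By the TV bound, it retains class 2 with probability at least $0.9-\delta$. It thus retains both with probability at least $0.9-2\delta$, and the same holds for some member of the mixture.

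*Part (b).* Keep all attributes binary, and let class 1 be the class with fair bits. Define the signs relative to the given instance. Compare the law of class 1 with the mixtures of the laws $P^+$ for $\mu=\pm1/(4\sqrt N)$, leaving class 2 unchanged.

By (12), the Kullback–Leibler divergence of either mixture of samples from the uniform law is at most

$$m'E(\Lambda^+-1)^2\le(e^{1/16}-1)/10.$$

Pinsker's inequality bounds the TV by $0.06$.

By (11), the log-odds move by $m'\log(1+\mu)$, whose absolute value exceeds $\alpha n/\sqrt N$ for a suitable $\alpha$. Each class is therefore the only optimal one for one sign of $\mu$, and must be retained under the naive Bayes model with probability at least $0.94-\delta$. One class is optimal under that model and is retained with probability at least $1-\delta$. The claim follows. ∎

### D. The role of treewidth

We first realize prescribed probabilities of parts by a Markov distribution. The inclusion–exclusion step follows an idea of Shearer [17].

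PROPOSITION 5. *Let $0<q\le1/(8n)$, and let $\nu$ be a function on the subsets of $V$ with $\nu(\emptyset)=1$ and $q^{|S|}\le\nu(S)\le4q^{|S|}$. Suppose that*

$$\nu(Z\cup S\cup S')\,\nu(Z)=\nu(Z\cup S)\,\nu(Z\cup S') \tag{13}$$

*whenever $X,Z,X'$ partition $V$, no edge of $G$ joins $X$ to $X'$, $S\subseteq X$ and $S'\subseteq X'$. Then there are a distribution on finite sample spaces, Markov for $G$, and an instance such that $P(a_S)=\nu(S)$ for all $S$.*

*Proof.* Define

$$\pi(T)=\sum_{S\supseteq T}(-1)^{|S\setminus T|}\nu(S). \tag{14}$$

Then $\pi(T)\ge q^{|T|}\big[1-4((1+q)^n-1)\big]>0$. By Möbius inversion, $\pi$ is the law of a random set $T$ with $\Pr(S\subseteq T)=\nu(S)$. By (13) and inclusion–exclusion, $T\cap X$ and $T\cap X'$ are independent given $Z\subseteq T$.

Let $A_i=a_i$ for $i\in T$. For $i\notin T$, let $A_i$ be the vertex set of the component of $G-T$ that contains $i$.

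To check the Markov property, take a partition $X,Z,X'$ as above and a possible value of $A_Z$. Let $O$ be the union of the components named in this value. Let $Z'$ consist of $Z\setminus O$ and the outside neighbors of $O$. Observing the value of $A_Z$ is equivalent to observing $Z'\subseteq T$ and $T\cap O=\emptyset$.

The sets $O$, $X_0=X\setminus(O\cup Z')$ and $X_0'=X'\setminus(O\cup Z')$ partition $V\setminus Z'$, and no edge joins two of them. Their intersections with $T$ are thus mutually independent given $Z'\subseteq T$. Given the observed value, $A_X$ is a function of $T\cap X_0$ and $A_{X'}$ is a function of $T\cap X_0'$. Hence they are independent. ∎

A *bramble* is a family of nonempty connected vertex sets, any two of which intersect or are joined by an edge. A set *covers* the bramble if it meets every member. Seymour and Thomas [16] proved that a graph of treewidth $w$ has a bramble all of whose covers have at least $w+1$ vertices.

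*Proof of Theorem 5.* If the treewidth is at most $k$, apply Theorem 3 with $\delta=0.1$, $\varepsilon=0$ and $p=q^{r+1}$. There are at most $1/q$ classes. So $N=O\big(n^2q^{-(r+1)}\log(2n/q)\big)$ records make $10\kappa n\xi<\log2$, as required.

Conversely, let $G$ have treewidth $w$, and take a bramble as above. Put $\nu_0(S)=q^{|S|}$. Put $\nu_1(S)=2q^{|S|}$ if $S$ covers the bramble, and $\nu_1(S)=q^{|S|}$ otherwise.

Clearly $\nu_0$ satisfies (13). For $\nu_1$, each member of the bramble missed by $Z$ lies within $X$ or within $X'$. Any two of them touch, so they all lie on the same side, say $X$. Adding $S'\subseteq X'$ to $Z$ or to $Z\cup S$ therefore does not affect whether the set is a cover. This proves (13).

Proposition 5 gives Markov laws $P_0$ and $P_1$ with $P_1(\boldsymbol a)=2P_0(\boldsymbol a)$. In both, the attributes are the same function of $T$. By (14),

$$\mathrm{TV}(P_0,P_1)\le\frac12\sum_{|S|>w}(2q)^{|S|}\le\frac12\sum_{j>w}(2qn)^j\le(2qn)^{w+1}.$$

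Take two equally probable classes with laws $(P_1,P_0)$ in one model and $(P_0,P_1)$ in another. Both models satisfy $P(c,a_S)\ge q^{|S|+1}$. Class 2 must be discarded with probability at least $0.9$ in the first model, and retained with probability at least $0.9$ in the second. The two laws of the learning set are within TV $N(2qn)^{w+1}$, so $N(2qn)^{w+1}\ge0.8$.

Letting $q\to0$ with $G$ fixed shows that $Q$ has degree at least $w+1$ in $1/q$. No polynomial can therefore serve a family of unbounded treewidth. ∎

Proposition 5 also shows that parts of three attributes do not suffice for an unknown tree. Let $n=4$ and $\nu(S)=q^{|S|}2^{g(S)}$. Let $g=1$ on $\{1,3\}$, $\{2,3\}$, $\{2,4\}$ and on all triples, and let $g=0$ on the other proper subsets.

With $g(V)=1$, condition (13) holds for the path $1,2,3,4$. With $g(V)=2$, it holds for the path $2,4,1,3$. The two tree distributions agree on every $P(a_S)$ with $|S|\le3$, and their values of $P(\boldsymbol a)$ differ by a factor of two.

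## References

1. Abbeel, P., D. Koller, and A. Y. Ng: 2006, 'Learning factor graphs in polynomial time and sample complexity'. *Journal of Machine Learning Research* **7**, 1743–1788.
2. Bhattacharyya, A., S. Gayen, E. Price, V. Y. F. Tan, and N. V. Vinodchandran: 2023, 'Near-optimal learning of tree-structured distributions by Chow and Liu'. *SIAM Journal on Computing* **52**(3), 761–793.
3. Bodlaender, H. L.: 1989, 'NC-algorithms for graphs with small treewidth'. In: *WG'88*. pp. 1–10.
4. Boix-Adserà, E., G. Bresler, and F. Koehler: 2021, 'Chow-Liu++: optimal prediction-centric learning of tree Ising models'. In: *FOCS 2021*. arXiv:2106.03969.
5. Bresler, G. and M. Karzand: 2020, 'Learning a tree-structured Ising model in order to make predictions'. *Ann. Statist.* **48**(2), 713–737.
6. Chechetka, A. and C. Guestrin: 2007, 'Efficient principled learning of thin junction trees'. In: *NIPS 2007*.
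7. Chow, C. K. and C. N. Liu: 1968, 'Approximating discrete probability distributions with dependence trees'. *IEEE Transactions on Information Theory* **14**(3), 462–467.
8. Collier, O., L. Comminges, and A. B. Tsybakov: 2017, 'Minimax estimation of linear and quadratic functionals on sparsity classes'. *Ann. Statist.* **45**(3), 923–958.
9. Corani, G. and C. P. de Campos: 2010, 'A tree augmented classifier based on extreme imprecise Dirichlet model'. *International Journal of Approximate Reasoning* **51**(9), 1053–1068.
10. Daskalakis, C. and Q. Pan: 2017, 'Square Hellinger subadditivity for Bayesian networks and its applications to identity testing'. In: *COLT 2017*. arXiv:1612.03164.
11. Friedman, N., D. Geiger, and M. Goldszmidt: 1997, 'Bayesian network classifiers'. *Machine Learning* **29**, 131–163.
12. Leinster, T.: 2008, 'The Euler characteristic of a category'. *Documenta Mathematica* **13**, 21–49.
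13. Mauá, D. D., C. P. de Campos, A. Benavoli, and A. Antonucci: 2014, 'Probabilistic inference in credal networks: new complexity results'. *Journal of Artificial Intelligence Research* **50**, 603–637.
14. Narasimhan, M. and J. Bilmes: 2004, 'PAC-learning bounded tree-width graphical models'. In: *UAI-2004*. pp. 410–417.
15. Ramoni, M. and P. Sebastiani: 2001, 'Robust Bayes classifiers'. *Artificial Intelligence* **125**, 209–226.
16. Seymour, P. D. and R. Thomas: 1993, 'Graph searching and a min-max theorem for tree-width'. *Journal of Combinatorial Theory, Series B* **58**(1), 22–33.
17. Shearer, J. B.: 1985, 'On a problem of Spencer'. *Combinatorica* **5**, 241–245.
18. Srebro, N.: 2003, 'Maximum likelihood bounded tree-width Markov networks'. *Artificial Intelligence* **143**(1), 123–138.
19. Tsybakov, A. B.: 2009, *Introduction to Nonparametric Estimation*. New York: Springer.
20. Walley, P.: 1996, 'Inferences from multinomial data: learning about a bag of marbles'. *J. R. Statist. Soc. B* **58**(1), 3–57.
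21. Zaffalon, M. and E. Fagiuoli: 2003, 'Tree-based credal networks for classification'. *Reliable Computing* **9**(6), 487–509.
22. Zaffalon, M. and M. Hutter: 2005, 'Robust inference of trees'. *Annals of Mathematics and Artificial Intelligence* **45**, 215–239.
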